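# Learning Mixtures of Two Arbitrary Gaussians from a Single Projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kalai, Moitra and Valiant proved that both components of a mixture of two $n$-dimensional Gaussians can be learned in statistical distance, using polynomial time and polynomially many samples. We give a short, elementary proof of their theorem in full generality. It rests on one inequality: a sum of Gaussian moment generating functions with polynomial coefficients cannot nearly cancel a term whose mean–variance pair is far from the others. Applied to four terms, the inequality identifies one projection of the mixture. Applied to two terms, it shows that all the $n$-dimensional parameters then follow by least squares. The proof needs no deconvolution, counting of zeros, real algebraic geometry, or matching of components across projections.

## 1 Introduction

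A Gaussian mixture model (GMM) with two components is a distribution
$$F=w_1F_1+w_2F_2,\qquad F_j=\mathcal N(\mu_j,\Sigma_j),$$
on $\mathbf R^n$, with positive weights summing to 1. We see independent samples from $F$, but not the component that produced each one, and we wish to recover the weights and the components. The components may overlap almost entirely, and their covariance matrices may be arbitrarily ill-conditioned.

Kalai, Moitra and Valiant [4] solved this problem in polynomial time. This paper gives a simpler algorithm with the same guarantee, and a complete analysis that uses only textbook facts. We first review the earlier proofs, then state the theorem and explain the argument.

### 1.1 Brief history

Fitting a mixture by its moments goes back to Pearson [10]. The proof in [4] shows that six noisy moments determine a univariate mixture. It does so by deconvolution, a case analysis, and a bound on zero crossings obtained from the heat equation. It then solves about $n^2$ univariate problems, in directions close to a random one, and matches their answers. Moitra and Valiant [9] extended this approach to any fixed number of components.

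Belkin and Sinha [1] obtained additive parameter estimates from the Hilbert basis theorem and quantifier elimination, again combining many projections. Moitra's book [8] presents both approaches. Hardt and Price [2] found the optimal rate for weights bounded below by a constant. They simplified the dimension reduction by matching four-dimensional marginals, but their univariate analysis relies on the identifiability theorem of [4].

The robust algorithms of Kane [3], for equal weights, and of Liu and Moitra [7] work directly with multivariate Hermite moments. Both call on separate results about robust clustering.

The closest technique to ours is that of Liu and Moitra, who remove components from a generating function one at a time with differential operators. Our Theorem 4 uses the same elimination, which is also the classical way to prove linear independence of exponential polynomials.

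Two further ideas are borrowed. Lindsay and Basak [6] followed one univariate fit by linear equations in the case of a common covariance matrix, and Lindberg, Améndola and Rodriguez [5] use related linear systems for generic parameters. From [4] we keep the isotropic normalization, the grid search, and the clustering of thin components, which is credited there to Vempala.

### 1.2 Main results

Write $D$ for statistical (total variation) distance. We prove the guarantee of Theorem 1 of [4].

**Theorem 1.** *There is an algorithm with the following property. It receives $n\ge1$, $\epsilon,\delta>0$, and independent samples from any $n$-dimensional GMM $F$ with $F_1\ne F_2$. With probability at least $1-\delta$, it uses*
$$\mathrm{poly}\Big(n,\frac1\epsilon,\frac1\delta,\frac1{w_1},\frac1{w_2},\frac1{D(F_1,F_2)}\Big)$$
*samples and Real RAM operations, and returns a GMM $\hat w_1\hat F_1+\hat w_2\hat F_2$ that satisfies, after renumbering,*
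$$D(\hat F_j,F_j)\le\epsilon\quad\text{and}\quad|\hat w_j-w_j|\le\epsilon\qquad(j=1,2).$$

The analysis in [4] supplies the algorithm with a lower bound on $w_1$, $w_2$ and $D(F_1,F_2)$. Given such a bound, our running time is polynomial on every run. The last paragraphs of Appendix C show how to do without one.

We use moments up to order fourteen and do not optimize exponents. In particular, we do not reprove the separate statement in [4] that six moments suffice.

### 1.3 Outline of Algorithm and Analysis

Fix a direction $v$, and let $g_1,g_2$ be the moment generating functions of the two components projected onto $v$. For every polynomial $h$ of degree at most two,
$$\mathrm E_F\big[h(X)e^{t\,v\cdot X}\big]=P_1(t)g_1(t)+P_2(t)g_2(t),$$
where $P_j$ has degree at most two and $P_j(0)=w_j\mathrm E_{F_j}[h]$. The Taylor coefficients of the left side can be estimated from samples. The numbers $P_j(0)$, for $h=1,\ x_p,\ x_px_q$, determine all the parameters.

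We find $g_1,g_2$ by a grid search with $h=1$. After that, the equation is linear in the unknown polynomials $P_j$. One statement shows that both steps tolerate noise.

> **No cancellation (informal version of Theorem 4).** In a sum $\sum_jP_jg_j$, suppose the mean–variance pair of $g_0$ is at an inverse polynomial distance from the other pairs. Then $P_0$ is at most polynomially larger than the first few Taylor coefficients of the sum.

Two things make the proof short. First, the loss in an elimination step is bounded by rescaling $t$ (Lemma 5), so we never ask whether two Gaussians differ in mean or in variance. Second, the induction has to allow polynomial coefficients anyway, and these are exactly what the $n$-dimensional problem produces. The passage from one dimension to $n$ therefore needs no stability analysis of its own. Since every $h$ uses the same $g_1,g_2$, there are also no labels to match.

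This gives additive estimates. They are already good in statistical distance unless a component is very thin, and in that case a narrow slab picks out its samples.

## 2 Notation and Preliminaries

The mean and covariance matrix of $F$ are $\mu(F)$ and $\mathrm{var}(F)$. The *Gaussian fit* to a sample is the Gaussian with the sample's mean and covariance. As in Section 2 of [4], Gaussians have densities. Appendix C notes why singular ones are also covered.

A single integer $R\ge\max(100,n)$ controls the algorithm. We write $A\lesssim B$ if $A\le R^CB$ for an absolute constant $C$. Set
$$m=R^c,\qquad r=\frac1{Rm},\qquad\theta=r^c,\qquad\eta=\theta^c,$$
where $c$ is a sufficiently large absolute integer. No constant called $C$, or hidden in $\lesssim$, depends on $c$.

**Definition 1.** *A GMM is* normalized *if $w_1,w_2\ge1/R$, $\|\mu(F)\|\le1$, and $\frac12I\preceq\mathrm{var}(F)\preceq2I$.*

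We regard a single Gaussian as an even mixture of two copies of itself. A normalized GMM has $\mathrm E\|X\|^2\le2n+1\le3R$, and hence
$$\|\mu_j\|^2+\operatorname{tr}\Sigma_j\le3R^2.\tag{1}$$

We need two standard facts, proved in Appendix B.

**Fact 2.** *If $\Sigma\succeq\tau I$ with $0<\tau\le1$, and $\|\mu-\mu'\|,\ \|\Sigma-\Sigma'\|_F\le\xi$, then $D(\mathcal N(\mu,\Sigma),\mathcal N(\mu',\Sigma'))\le2\xi/\tau$.*

**Fact 3.** *Each of the following holds with probability at least $1-1/R$.*

*(a) Given $\ell$ samples from a normalized GMM, the empirical means of all monomials of degree at most 14 have error $\lesssim\ell^{-1/2}$.*

*(b) Given at least $m/(2R)$ samples from a Gaussian, their Gaussian fit is within statistical distance $1/R$ of it.*

*(c) Given $m$ samples from a GMM $F$ with $w_1,w_2\ge1/R$, there is an affine map $T$ that gives the sample mean $0$ and covariance $I$, and $T(F)$ is normalized for every such map.*

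## 3 The One-Dimensional (Univariate) Problem

We call $z=(\alpha,\beta)\in\mathbf R^2$ a *node*, and put
$$|z|=\max(|\alpha|,|\beta|),\qquad g_z(t)=e^{\alpha t+\beta t^2/2}.$$
For $\beta\ge0$, $g_z$ is the moment generating function of $\mathcal N(\alpha,\beta)$. We allow negative $\beta$ as well. Note that $g_yg_z=g_{y+z}$.

For a power series $f$, let $\|f\|_N$ be the Euclidean norm of its coefficients of $t^0,\dots,t^N$. For a polynomial $P$, let $\|P\|$ be the Euclidean norm of all its coefficients.

Multiplication by $g_z$ acts on the first $N+1$ coefficients by a matrix whose entries are fixed polynomials in $z$. So, for $L\ge2$ and $|y|,|z|\le L$,
$$\|fg_z\|_N\le L^C\|f\|_N,\qquad\|f(g_y-g_z)\|_N\le L^C\,|y-z|\,\|f\|_N,\tag{2}$$
where $C$ depends only on $N$.

### 3.1 Polynomially Robust Identifiability

**Theorem 4.** *Let $f=\sum_{j=0}^kP_jg_{z_j}$, where the $P_j$ are polynomials of degree at most $d$. Suppose that $L\ge2$, that $|z_j|\le L$ for all $j$, and that $|z_0-z_j|\ge1/L$ for all $j\ne0$. Then*
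$$\|P_0\|\le L^C\|f\|_N,\qquad N=(2^{k+1}-1)(d+1)-1,$$
*where $C$ depends only on $k$ and $d$.*

The nodes $z_1,\dots,z_k$ may be close together or equal. We will use the case $(k,d)=(3,0)$, where $N=14$, and the case $(k,d)=(1,2)$, where $N=8$.

Differentiating one term gives
$$(Pg_z)'=(A_zP)\,g_z,\qquad\text{where}\quad A_zP=P'+(\alpha+\beta t)P.$$
We first show that this cannot shrink $P$ by much.

**Lemma 5.** *If $L\ge2$, $1/L\le|z|\le L$ and $\deg P\le d$, then $\|P\|\le L^C\|A_zP\|$, where $C$ depends only on $d$.*

*Proof.* If $z\neq0$ and $P\ne0$, then $A_zP\ne0$, because $(\alpha+\beta t)P$ has larger degree than $P'$. The set of pairs with $|z|=\|P\|=1$ is compact. Hence there is $\kappa=\kappa(d)>0$ such that $\|A_zP\|\ge\kappa\|P\|$ whenever $|z|=1$.

For general $z$, let $s=\max(|\alpha|,|\beta|^{1/2})$, which lies in $[1/L,L]$. Put $\tilde z=(\alpha/s,\beta/s^2)$ and $\tilde P(t)=P(t/s)$. Then $|\tilde z|=1$ and $(A_{\tilde z}\tilde P)(t)=s^{-1}(A_zP)(t/s)$. Substituting $t/s$ for $t$ multiplies the $i$th coefficient by $s^{-i}$, so
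$$\|P\|\le L^d\|\tilde P\|\le\kappa^{-1}L^d\|A_{\tilde z}\tilde P\|\le\kappa^{-1}L^{2d+2}\|A_zP\|.\qquad\square$$

*Proof of Theorem 4.* We induct on $k$, for all $d$ and $L$ at once. If $k=0$, then $N=d$ and $P_0=fg_{-z_0}$, so (2) applies.

If $k\ge1$, divide $f$ by $g_{z_k}$ and differentiate $d+1$ times. This deletes the last term:
$$\tilde f:=(fg_{-z_k})^{(d+1)}=\sum_{j<k}\big(A_{z_j-z_k}^{d+1}P_j\big)\,g_{z_j-z_k}.$$
The new polynomials have degree at most $2d+1$. The new nodes have size at most $2L$, and their differences are unchanged. The value of $N$ for $(k-1,2d+1)$ is $N-d-1$. Apply Lemma 5 a total of $d+1$ times, with $2L$ in place of $L$, then the induction hypothesis, and then (2):
$$\|P_0\|\le L^{C_1}\big\|A_{z_0-z_k}^{d+1}P_0\big\|\le L^{C_2}\|\tilde f\|_{N-d-1}\le L^{C_3}\|f\|_N.$$
The constants depend only on $k$ and $d$. $\square$

### 3.2 The Univariate Algorithm

The algorithm looks for two separated nodes that explain the observed moments.

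> **Algorithm 1.** UNIVARIATE SEARCH
>
> Input: the coefficients of $t^0,\dots,t^{14}$ in a series $\hat M$.
> Output: two nodes, or FAIL.
>
> 1. Enumerate all weights $a_1,a_2\in[1/R,1]$ and nodes $y_1,y_2$ with $|y_j|\le R^3$ and $|y_1-y_2|\ge R^{-3}$, such that all six numbers are multiples of $\eta$.
> 2. Return $y_1,y_2$ from any choice with $\|a_1g_{y_1}+a_2g_{y_2}-\hat M\|_{14}\le\sqrt\eta$. If there is none, return FAIL.

**Lemma 6.** *Let $M=w_1g_{z_1}+w_2g_{z_2}$ with $w_j\in[1/R,1]$ and $|z_j|\le3R^2$, and suppose $\|\hat M-M\|_{14}\lesssim\eta$.*

*(a) If $|z_1-z_2|\ge2R^{-3}$, then Algorithm 1 returns two nodes.*

*(b) Whenever it returns two nodes, $z_1\ne z_2$ and, after renumbering, $|y_j-z_j|\le\theta$ for $j=1,2$.*

*Proof.* (a) Round the six true parameters up to multiples of $\eta$. Since $1/\eta$ is an integer, the weights remain at most 1, and this choice appears in Step 1. By (2) its residual is $\lesssim\eta$, which is below $\sqrt\eta$ for large $c$.

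(b) The four-term sum $f=a_1g_{y_1}+a_2g_{y_2}-w_1g_{z_1}-w_2g_{z_2}$ has $\|f\|_{14}\le2\sqrt\eta$. Suppose some $y_j$ is farther than $\theta$ from both $z_1$ and $z_2$. As $|y_1-y_2|>2\theta$, it is then farther than $\theta$ from all three other nodes. Theorem 4 with $L=1/\theta$ gives
$$1/R\le a_j\le2\theta^{c/2-C},$$
which is false for large $c$. So each $y_j$ is within $\theta$ of a true node. These two true nodes are distinct, again because $|y_1-y_2|>2\theta$. $\square$

## 4 The $n$-dimensional parameter-learning algorithm

In this section $F$ is normalized. Appendix C reduces the general case to this one.

### 4.1 Additive approximation

Let $V=\{(e_p+e_q)/2:1\le p\le q\le n\}$, where $e_1,\dots,e_n$ is the standard basis. The projection of $F_j$ onto $v\in V$ has node
$$z_j(v)=(v\cdot\mu_j,\ v^T\Sigma_jv),$$
and $|z_j(v)|\le3R^2$ by (1). One of these directions distinguishes the components.

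**Lemma 7.** *If $D(F_1,F_2)\ge1/R$, then $|z_1(v)-z_2(v)|\ge2R^{-3}$ for some $v\in V$.*

*Proof.* Suppose not, and put $\nu=\mu_1-\mu_2$ and $\Delta=\Sigma_1-\Sigma_2$. The directions $e_p$ give $|\nu_p|,|\Delta_{pp}|\le2R^{-3}$. For $v=(e_p+e_q)/2$ we have $\Delta_{pq}=2v^T\Delta v-(\Delta_{pp}+\Delta_{qq})/2$, so $|\Delta_{pq}|\le6R^{-3}$. Thus $\|\nu\|,\|\Delta\|_F\le6R^{-2}$, and
$$\Sigma_1=\mathrm{var}(F)+w_2\Delta-w_1w_2\nu\nu^T\succeq\tfrac14I.$$
Fact 2 now gives $D(F_1,F_2)\le48R^{-2}<1/R$, a contradiction. $\square$

Let $H$ be the set of monomials $1,\ x_p,\ x_px_q$. For $h\in H$ define
$$M_{v,h}(t)=\mathrm E_F\big[h(X)e^{t\,v\cdot X}\big]=\sum_{i\ge0}\frac{t^i}{i!}\,\mathrm E_F\big[h(X)(v\cdot X)^i\big].$$
Completing the square shows that the measure $\mathcal N(\mu_j,\Sigma_j)$, multiplied by $e^{t\,v\cdot x}$, equals $g_{z_j(v)}(t)\,\mathcal N(\mu_j+t\Sigma_jv,\Sigma_j)$. Therefore
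$$M_{v,h}=P_{1,h}\,g_{z_1(v)}+P_{2,h}\,g_{z_2(v)},\qquad P_{j,h}(t)=w_j\,\mathrm E_{F_j}\big[h(X+t\Sigma_jv)\big].\tag{3}$$
Each $P_{j,h}$ has degree at most two, and $\|P_{j,h}\|\lesssim1$ by (1). For $h=1$ it is the constant $w_j$.

> **Algorithm 2.** ADDITIVE APPROXIMATION
>
> Input: $R$ and samples from a normalized GMM.
> Output: $(\hat w_j,\hat\mu_j,\hat\Sigma_j)$ for $j=1,2$, or FAIL.
>
> 1. Draw $\eta^{-2}$ samples. Define $\hat M_{v,h}$ like $M_{v,h}$, with empirical means in place of expectations.
> 2. Run Algorithm 1 on $\hat M_{v,1}$ for each $v\in V$. Fix one $v$ for which it returns nodes $y_1,y_2$. If there is none, return FAIL.
> 3. For each $h\in H$, use least squares to find the polynomials $Q_{1,h},Q_{2,h}$ of degree at most two that minimize $\|Q_{1,h}\,g_{y_1}+Q_{2,h}\,g_{y_2}-\hat M_{v,h}\|_8$.
> 4. Return $\hat w_1=Q_{1,1}(0)$, $\hat w_2=1-\hat w_1$, and
> $$(\hat\mu_j)_p=\frac{Q_{j,x_p}(0)}{\hat w_j},\qquad(\hat\Sigma_j)_{pq}=\frac{Q_{j,x_px_q}(0)}{\hat w_j}-(\hat\mu_j)_p(\hat\mu_j)_q.$$

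**Lemma 8.** *With probability at least $1-1/R$, the following holds. If $F_1=F_2$, then Algorithm 2 returns FAIL. If $D(F_1,F_2)\ge1/R$, then it returns estimates that satisfy, after renumbering,*
$$|\hat w_j-w_j|,\quad\|\hat\mu_j-\mu_j\|,\quad\|\hat\Sigma_j-\Sigma_j\|_F\ \le\ r^6\qquad(j=1,2).$$

*Proof.* By Fact 3(a), with probability at least $1-1/R$, all $v\in V$ and $h\in H$ satisfy
$$\|\hat M_{v,1}-M_{v,1}\|_{14}\lesssim\eta,\qquad\|\hat M_{v,h}-M_{v,h}\|_8\lesssim\eta.$$
Assume this. If $F_1=F_2$, then Step 2 fails by Lemma 6(b). If $D(F_1,F_2)\ge1/R$, then Step 2 succeeds by Lemmas 7 and 6(a). Whichever $v$ it selects, Lemma 6(b) gives $|y_j-z_j(v)|\le\theta$ after renumbering.

By (2) and (3), the true polynomials $P_{j,h}$ have residual $\lesssim\theta$ in Step 3. The minimizers do at least as well, so the triangle inequality gives
$$\big\|(Q_{1,h}-P_{1,h})\,g_{y_1}+(Q_{2,h}-P_{2,h})\,g_{y_2}\big\|_8\lesssim\theta.$$
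Apply Theorem 4 with $L=R^3$, taking each of $y_1,y_2$ in turn as $z_0$. We get $\|Q_{j,h}-P_{j,h}\|\lesssim\theta$, and in particular
$$\big|Q_{j,h}(0)-w_j\mathrm E_{F_j}[h]\big|\lesssim\theta.$$
Taking $h=1$ gives $|\hat w_j-w_j|\lesssim\theta$, so $\hat w_j\ge1/(2R)$. Since also $|\mathrm E_{F_j}[h]|\lesssim1$, all the errors in Step 4 are $\lesssim\theta=r^c$. For large $c$ they are at most $r^6$. $\square$

### 4.2 Statistical approximation

An additive estimate can be poor in statistical distance when a component has tiny variance in some direction. As in [4], we then isolate that component's samples and fit it directly.

> **Algorithm 3.** STATISTICAL APPROXIMATION
>
> Input: $R$ and samples from a normalized GMM.
> Output: a GMM, or FAIL.
>
> 1. Run Algorithm 2, and return FAIL if it does.
> 2. For $j=1,2$:
>    - If $\hat\Sigma_j\succeq r^3I$, let $\hat F_j=\mathcal N(\hat\mu_j,\hat\Sigma_j)$.
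>    - Otherwise find a unit vector $u$ with $u^T\hat\Sigma_ju<r^3$. Draw $m$ fresh samples, and let $\hat F_j$ be the Gaussian fit to those in the slab $|u\cdot(x-\hat\mu_j)|\le r$.
> 3. Return $\hat w_1\hat F_1+\hat w_2\hat F_2$.

**Lemma 9.** *If $D(F_1,F_2)\ge1/R$, then with probability at least $1-9/R$, Algorithm 3 returns a GMM that satisfies, after renumbering, $D(\hat F_j,F_j)\le1/R$ and $|\hat w_j-w_j|\le1/R$ for $j=1,2$.*

*Proof.* Assume the estimates of Lemma 8, which settle the weights, and fix $j$. If $\hat\Sigma_j\succeq r^3I$, then Fact 2 gives $D(\hat F_j,F_j)\le2r^3\le1/R$.

Otherwise let $Y=u\cdot(X-\hat\mu_j)$. Then $\mathrm E_{F_j}[Y^2]\le r^3+r^6+r^{12}\le2r^3$. By Markov's inequality, a sample from $F_j$ misses the slab with probability at most $2r$.

Since $\mathrm E_F[Y^2]\ge u^T\mathrm{var}(F)u\ge\frac12$, the law $\mathcal N(b,\sigma^2)$ of $Y$ under the other component has $b^2+\sigma^2\ge\frac12$. So $\sigma\ge\frac12$ or $|b|\ge\frac12$. Its density at any $y\in[-\frac14,\frac14]$ is therefore at most
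$$\min\Big(\frac1{\sigma\sqrt{2\pi}},\ \frac1{|y-b|\sqrt{2\pi e}}\Big)\le1,$$
where the second bound comes from maximizing over $\sigma$. A sample from the other component thus lands in the slab with probability at most $2r$.

Except with probability $2rm=2/R$, the slab selects exactly the samples drawn from $F_j$. By Chebyshev's inequality, at least $m/(2R)$ samples are drawn from $F_j$, except with probability $4R/m\le1/R$. Given only the component labels, these samples are independent with law $F_j$. By Fact 3(b), their fit is within $1/R$ of $F_j$, except with probability $1/R$.

Adding these probabilities for both values of $j$ to that of Lemma 8 gives $9/R$. $\square$

## A Conclusion

Univariate identifiability and the recovery of the $n$-dimensional parameters, the two main difficulties in [4], both follow from Theorem 4. The cost is a larger number of moments and an exponent that we have not optimized. Can one projection followed by least squares attain the rates of [2]?

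## B Proofs from Section 2

*Proof of Fact 2.* We may assume $\xi\le\tau/2$, since otherwise the bound exceeds 1. The eigenvalues $\lambda_i$ of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$ satisfy $\sum_i(\lambda_i-1)^2\le\xi^2/\tau^2$. In particular $\lambda_i\ge\frac12$, so $\lambda_i-1-\ln\lambda_i\le(\lambda_i-1)^2$. Hence
$$2\,\mathrm{KL}\big(\mathcal N(\mu',\Sigma')\,\|\,\mathcal N(\mu,\Sigma)\big)=\sum_i(\lambda_i-1-\ln\lambda_i)+(\mu-\mu')^T\Sigma^{-1}(\mu-\mu')\le\frac{2\xi^2}{\tau^2}.$$
Pinsker's inequality, $D\le\sqrt{\mathrm{KL}/2}$, finishes the proof. $\square$

*Proof of Fact 3.* There are at most $(n+1)^{14}\lesssim1$ monomials, and each has variance $\lesssim1$ by (1). Chebyshev's inequality and a union bound give (a).

Statements (b) and (c) are invariant under invertible affine maps. So we may assume that the sampled distribution has mean $0$ and covariance $I$, and is therefore normalized. By (a), the sample mean $b$ and sample covariance $S$ satisfy $\|b\|,\|S-I\|_F\lesssim m^{-1/2}$. For large $c$, both are at most $1/(2R)$, and Fact 2 gives (b).

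The maps in (c) are $T(x)=US^{-1/2}(x-b)$ with $U$ orthogonal. Then $T(F)$ has mean $-US^{-1/2}b$ and covariance $US^{-1}U^T$, so it is normalized. $\square$

## C The General Anisotropic Case

> **Algorithm 4.** GENERAL MIXTURES
>
> Input: $R$ and samples from a GMM $F$.
> Output: a GMM, or FAIL.
>
> 1. Draw $m$ samples, and find an affine map $T$ that gives them mean $0$ and covariance $I$.
> 2. Run Algorithm 3 on fresh samples transformed by $T$, and return the image of its output under $T^{-1}$.
>
> If Algorithm 3 fails, or any operation is undefined, return FAIL.

Algorithm 4 draws at most $B(R)=3m+\eta^{-2}$ samples and runs in time $\mathrm{poly}(R)$. Indeed, it searches at most $n^2$ grids, each with at most $(3R^3/\eta)^6$ points. The rest is averaging and Gaussian elimination. Symmetric elimination, with square roots, produces $T$. It also tests $\hat\Sigma_j-r^3I\succeq0$ and finds $u$ when the test fails.

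*Proof of Theorem 1.* Statistical distance is invariant under invertible affine maps. So Fact 3(c) and Lemmas 8 and 9 give two properties of Algorithm 4.

1. If $w_1,w_2,D(F_1,F_2)\ge1/R$, then with probability at least $1-10/R$ it returns both weights and both components to accuracy $1/R$.
2. On samples from a single Gaussian, it returns FAIL with probability at least $1-2/R$.

Let $R_0=\lceil\max(100,n,1/\epsilon,26/\delta)\rceil$. If a lower bound $\rho>0$ on $w_1$, $w_2$ and $D(F_1,F_2)$ is supplied, run Algorithm 4 once with $R=\max(R_0,\lceil1/\rho\rceil)$. Property 1 gives the required accuracy and confidence.

If no bound is supplied, run it on fresh samples with $R=R_0,2R_0,4R_0,\dots$, stopping at the first value $R_*$ that does not give FAIL. Then return the result of one more run, with $R=R_*B(R_*)$.

To analyze this, put $\gamma=\min(w_1,w_2)D(F_1,F_2)$. This is a lower bound on $w_1$, $w_2$ and $D(F_1,F_2)$, and it equals the statistical distance from $F$ to its heavier component. If $RB(R)<1/\gamma$, then $B(R)$ samples from $F$ are jointly within statistical distance $1/R$ of samples from that single Gaussian. By property 2, such a run avoids FAIL with probability at most $3/R$. These probabilities sum to at most $6/R_0$. By property 1, the first run with $R\ge1/\gamma$ gives FAIL with probability at most $10/R_0$.

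Thus, except with probability $16/R_0$,
$$R_*\le\max(R_0,2/\gamma)\qquad\text{and}\qquad R_*B(R_*)\ge1/\gamma.$$
The first inequality bounds the total time and number of samples by $\mathrm{poly}(R_0,1/\gamma)$. The second lets us apply property 1 to the final run, which is therefore accurate to $\epsilon$ except with probability $10/R_0$. The total failure probability is at most $26/R_0\le\delta$. $\square$

**Singular covariances.** The same proof covers singular $\Sigma_j$. Sections 3 and 4 do not use their invertibility, and if $\sigma=0$ in Lemma 9 then the other component never meets the slab. Facts 3(b) and 3(c) hold inside the affine hull of the sampled distribution. On the good event $S$ is nonsingular there, so that hull is also the affine hull of the sample. Algorithm 4 simply restricts to it in Step 1.
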